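# How Much Relevance Can a Logging Policy Hide? Sharp Exponents for Learning from Logged Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a logged bandit dataset with $D$ context types, the reward of each action may depend on its own small set of $R$ types. If the types are independent, the rewards are monotone and the actions were randomized, these sets can be found by screening one type at a time. An unknown logging policy can cancel the signal that such screening uses. This paper determines how many types must then be examined jointly. If the propensity of each action varies across contexts by a factor of at most $e^\gamma$, the answer is of order $\min\{R,(R\gamma^2)^{1/3}\}$. If the variation is bounded only in mean square, it is of order $\min\{R,(R\gamma)^{1/2}\}$. We give an algorithm whose running time has these exponents in $D$. It uses $O(\log D)$ adaptively logged instances and estimates no propensities. We prove matching lower bounds for all statistical query algorithms.

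## I. Introduction

Records of past decisions often describe each case by thousands of attributes, few of which matter for any one action. Atan, Tekin, Xu and van der Schaar [1] formalized the discovery of this action-dependent relevance and proposed two algorithms. LEAR-ICT, for independent context types, compares sample mean rewards one type at a time and performs $D$ tests per action. LEAR-CCT, for correlated types, performs about $D^R$ tests. Neither uses any knowledge of the logging policy.

Independence in the population does not imply independence among the cases that received a given action. A physician who prescribes according to the patient's attributes distorts every sample mean that LEAR-ICT computes. This raises a question about the range between the two algorithms: *given a bound on the bias of the logging policy, how many types must be examined together to expose the relevant ones?*

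We study this question for monotone rewards. Some restriction is needed, since a parity reward defeats low-order tests even in a randomized trial. A monotone reward is correlated with each of its relevant types, so any failure of single-type screening is caused by the logging policy.

Let $\gamma$ bound the logarithm of the ratio between the largest and smallest propensities of an action. The contributions are the following.

- We prove that, at any fixed accuracy, no logging policy can hide a monotone reward from tests on $O((R\gamma^2)^{1/3})$ types. This holds for every product distribution and every $\gamma\ge R^{-1/2}\log^2R$.
- We give an algorithm with this exponent, built from sample means. The logging policy may depend on all $D$ types and on the history.
- We construct logs that look exactly like a randomized trial with no relevant types when restricted to any $\Omega(\min\{R,(R\gamma^2)^{1/3}\})$ types. This yields a matching statistical query lower bound.
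- We show that under a mean-square bound on the propensities, the sharp exponent has order $\min\{R,(R\gamma)^{1/2}\}$ instead.

## II. Related Work

Most methods for logged bandit data correct the bias with known or estimated propensities [2], [3]. Atan, Zame, Feng and van der Schaar [4] apply this correction to the relevance metric of [1]. Known propensities restore single-type screening. In our setting the propensity is an arbitrary bounded function of $D$ variables and cannot be estimated from $O(\log D)$ instances.

A second strand concerns functions of few variables. Monotone functions of $R$ out of $D$ uniform bits are learnable in time nearly linear in $D$ [5], while the known algorithms for general functions have exponent proportional to $R$ [5], [6]. The approximation theorem of Bshouty and Tamon [7], combined with polynomial regression and a change of measure, gives exponent $O(e^\gamma\sqrt R)$ for our problem with binary contexts and fixed accuracy. This is the best earlier bound we know for moderate $\gamma$. We improve its dependence on $R$ polynomially and its dependence on $\gamma$ exponentially.

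The closest lower bound is due to Dachman-Soled, Feldman, Tan, Wan and Wimmer [8]. They show that adversarial label noise raises the statistical query exponent of monotone functions to $\tilde\Theta(\sqrt R)$. Their adversary perturbs the function additively. Ours multiplies it by a bounded positive weight and leaves the rewards intact. Such weights also arise for halfspaces under Massart noise [9]. Joshi, Misiakiewicz and Srebro [10] characterize the exponent of a fixed sparse model through its detectable subsets. We determine its worst case over monotone rewards and logging policies.

Several of our tools are borrowed. Monotone couplings of product measures are used to prove sharp thresholds by Lifshitz [11], and our correlation bound uses the argument of Dembo, Kagan and Shepp [12]. Our hard reward is a two-sided variant of Talagrand's random monotone formula [13]. Removing a small low-degree part by hypercontractivity follows [8], although we need a multiplicative correction. The passage from vanishing correlations to query lower bounds is standard [14], [15].

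## III. Problem Formulation

There are $K$ actions. A context is a vector $x\in\mathcal X_1\times\dots\times\mathcal X_D$, and $x_S$ is its restriction to a set $S$ of types. The dataset is $(x(n),a(n),y(n))_{n=1}^N$, generated as follows.

The context $x(n)$ is drawn from an unknown distribution $P$, independently of the past. The action is drawn from an unknown policy $\pi_n(\cdot\mid x(n))$, which may be chosen using the past. Given the past, the context and the action, the reward has mean $f_{a(n)}(x(n))$.

**Definition 1.** The relevant set $\mathcal R(a)$ is the set of types on which $f_a$ depends.

Unless marked otherwise, expectations and norms refer to $P$. We write $g_\pm=\max(\pm g,0)$.

On a product space, every square-integrable $h$ has an orthogonal Efron–Stein decomposition $h=\sum_Uh_U$ with $\mathbb E[h\mid x_S]=\sum_{U\subseteq S}h_U$ [16, Ch. 8]. We put $h^{\le k}=\sum_{|U|\le k}h_U$. This is the projection of $h$ onto sums of functions of at most $k$ coordinates.

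## IV. Algorithm

### A. Assumptions

**Assumption 1. (Contexts and Rewards)**

- **A1.** $|\mathcal X_d|\le M$, $|\mathcal R(a)|\le R$, and rewards lie in $[0,1]$.
- **A2.** $P$ is a product distribution with full support.
- **A3.** For each $a$, the sets $\mathcal X_d$ can be totally ordered so that $f_a$ is nondecreasing. The orders are unknown and may depend on $a$.

For $q\in\{2,\infty\}$, define the *$q$-bias* of a positive function $w$ as $\log(\|w\|_q\|1/w\|_q)$. In particular, the $\infty$-bias is $\log(\max w/\min w)$.

**Assumption 2. (Logging)** For all $n$ and $a$:

- **A4.** $\pi_n(a\mid x)\ge\eta>0$ for all $x$.
- **A5($q$).** The $q$-bias of $\pi_n(a\mid\cdot)$ is at most $\gamma$, where $\gamma>0$.

A5($\infty$) implies A5(2). The parameter $\eta$ will not affect any exponent.

### B. Order-$k$ Screening

Let $N_a^S(x_S)$ count the instances with action $a$ and context $x_S$. Let $\hat y_a^S(x_S)$ be their sample mean reward, or $0$ if there are none. For disjoint sets $S$ and $U$, define
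$$H_a(U\mid S)=\sum_{x_{S\cup U}}\frac{N_a^{S\cup U}(x_{S\cup U})}{N}\left|\hat y_a^{S\cup U}(x_{S\cup U})-\hat y_a^S(x_S)\right|.$$
Up to normalization, $H_a(\{d\}\mid\emptyset)$ is the metric of LEAR-ICT. Given an order $k$ and a threshold $\tau$, the algorithm proceeds as follows.

**Step 1:** For each action, grow a tree of sets from the root $\emptyset$. At a node $S$ with $|S|<R$, call a set $U$ disjoint from $S$ *significant* if $1\le|U|\le k$ and $H_a(U\mid S)\ge\tau$. Greedily choose a maximal family of pairwise disjoint significant sets. Create a child $S\cup\{d\}$ for each $d$ in their union.

**Step 2:** Give each node the loss
$$\frac1N\sum_{n:\,a(n)=a}\big(y(n)-\hat y_a^S(x_S(n))\big)^2.$$
Among nodes whose loss is within $\tau$ of the minimum, let $\hat{\mathcal R}(a)$ be one of smallest size.

**Step 3:** Recommend $\hat a(x)=\arg\max_a\hat y_a^{\hat{\mathcal R}(a)}(x_{\hat{\mathcal R}(a)})$.

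Step 1 branches because the logging policy can make irrelevant types significant.

## V. Performance Analysis

### A. Performance Metrics

The *regret* of a policy $\hat a$ is $\mathbb E[\max_af_a(x)-f_{\hat a(x)}(x)]$. The *relevance gap* of type $d$ for action $a$ is $\mathbb E\big|\mathbb E[f_a\mid x_d]-\mathbb Ef_a\big|$, the population version of the gap in [1].

For lower bounds we use a fixed logging policy and the statistical query (SQ) model [14]. An SQ algorithm adaptively submits $T$ functions $\phi(x,a,y)\in[-1,1]$. It receives their expectations with adversarial errors of size at most $\xi$. Its *cost* is $T/\xi^2$.

### B. Theoretical Analysis of Order-$k$ Screening

The main step is to show that a weight of small bias cannot remove the low-order part of a monotone function.

**Theorem 1. (Visibility of Monotone Rewards)** *Let $P$ be a product distribution on $R$ finite totally ordered sets. Let $g$ be nondecreasing, with $|g|\le1$ and $\|g\|_2\ge\Delta>0$. Let $w>0$ have $q$-bias at most $\gamma$. For an integer $1\le k\le R$, put*
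$$\kappa=k^{3/2}/\sqrt R,\qquad L=\gamma+\log(4/\Delta).$$
*Suppose that $k=R$, or that one of the following holds:*

1. *$q=\infty$ and $\kappa\ge72L$;*
2. *$q=\infty$, $\gamma\le\Delta^2/28$, $k\ge\log(1/\gamma)$ and $\kappa\ge1100\gamma/\Delta^2$;*
3. *$q=\infty$, $g$ takes at most two values, and $\kappa\ge90(\gamma+1)$;*
4. *$q=2$ and $k^2\ge6000RL$.*

*Then $\|(wg)^{\le k}\|_2\ge e^{-2k}\Delta^2\min w$.*

The proof shifts every coordinate down by about $\sqrt{k/R}$. Statistics of order $k$ can simulate this shift, so if $wg$ has no low-order part, its mean stays near zero. On the other hand, the shift contracts high-order components by $\exp(-\Omega(k\sqrt{k/R}))$, and by monotonicity the positive part of $g$ then nearly disappears. Only a large bias can reconcile these two facts.

*Proof.* The case $k=R$ is immediate. Otherwise scale $w$ so that $\|w\|_q=1$, and put
$$h=wg,\qquad\beta=\|h^{\le k}\|_2,\qquad v=\|g\|_2.$$
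Then $\min w\le1$, $\|h\|_2\le1$ and $\|g\|_1\ge\Delta^2$. Suppose, for a contradiction, that $\beta<e^{-2k}\Delta^2$.

We may reverse all the orders and replace $g$ by $-g$. In Cases 1 and 4 we thereby arrange that $\mathbb Eg_-\ge\Delta^2/2$. In Case 3 we arrange that $P(g>0)\le1/2$.

Next, write each coordinate as a nondecreasing function of a rate-one exponential variable. This preserves the norms of all Efron–Stein components, so we may take $P$ to be the law of $R$ independent such variables.

*The coupling.* Fix an integer $m\ge16\sqrt{R/k}$. Independently for each coordinate $i$, draw $m+1$ exponential variables of rate $1/m$. Let $X_i$ be the minimum of the first $m$ and $Y_i$ the minimum of all. Then $X\sim P$ and $Y\le X$. Let $Q$ be the law of $Y$, with $L^2$ norm $\|\cdot\|_Q$. Monotonicity gives $\mathbb E_Qg_-\ge\mathbb Eg_-$.

A function $\varphi(Y_i)$ is symmetric in the $m+1$ underlying variables. Its variance therefore has the form $\sum_{j\ge1}\binom{m+1}j\sigma_j^2$, and the variance of $\mathbb E[\varphi(Y_i)\mid X_i]$ is $\sum_{j\ge1}\binom mj\sigma_j^2$. Thus conditioning contracts mean-zero functions by the factor
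$$\rho=\sqrt{m/(m+1)}\le e^{-1/(2m+2)}.$$
By tensorization, $\varphi\mapsto\mathbb E[\varphi(Y)\mid X]$ maps $U$-components under $Q$ to $U$-components under $P$, with norm at most $\rho^{|U|}$. Hence
$$\mathbb E[h(X)\varphi(Y)]\le(\beta+\rho^k\|h\|_2)\|\varphi\|_Q.\tag{1}$$
Taking $\varphi=g_+$ and using $g(X)\ge g(Y)$ gives
$$\mathbb E[w(X)g_+(Y)^2]\le(\beta+\rho^k\|h\|_2)\|g_+\|_Q.\tag{2}$$

*Simulating the shift.* The likelihood ratio is $\Lambda=dQ/dP=Ae^z$, where
$$z=-\frac1m\sum_i(x_i-1),\qquad A=\big((1+1/m)e^{-1/m}\big)^R\le1.$$
Since $\mathbb Ee^{t(x_i-1)}\le e^{t^2}$ for $|t|\le1/2$, we have $\mathbb Ee^{8|z|}\le2e^{64R/m^2}\le2e^{k/4}$.

Obtain $\Lambda_k$ by truncating the series for $Ae^z$ at the largest odd degree not exceeding $k$. Taylor polynomials of odd degree lie below the exponential, so
$$0\le\Lambda-\Lambda_k\le4^{-k}e^{4|z|},\qquad|\Lambda_k|\le e^{|z|}.$$
It follows that $\|\Lambda-\Lambda_k\|_2\le2e^{-k}$ and $\|\Lambda_k\|_2\le e^k$. Because $\Lambda_k$ has degree at most $k$, we have $|\mathbb E[h\Lambda_k]|\le e^k\beta$. Therefore
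$$\mathbb E_Qh\ge-e^k\beta-2e^{-k}\|h_-\|_2\ge-3e^{-k}.\tag{3}$$

In Cases 1–3 take $m=\lceil16\sqrt{R/k}\rceil$, so that $\rho^k\le e^{-\kappa/36}$. Here $e^{-\gamma}\le w\le1$, $\beta\le e^{-2k}v$ and $\kappa\le k$. Thus (2) implies
$$\|g_+\|_Q\le2e^{\gamma-\kappa/36}v.\tag{4}$$
We also have
$$\mathbb E_Qg_+\ge\mathbb E_Qh_+\ge\mathbb E_Qh+e^{-\gamma}\mathbb Eg_-.\tag{5}$$

*Case 1.* By (3)–(5), $e^{-\gamma}\Delta^2/2\le5e^{\gamma-\kappa/36}$. This gives $\kappa<72L$, a contradiction.

*Case 2.* Now $|h-g|\le\gamma$ and $\beta\le e^{-k}\le\gamma$. By (3),
$$\zeta:=\mathbb E|g(X)-g(Y)|=\mathbb Eg-\mathbb E_Qg\le6\gamma.$$
Moreover $\|g\|_Q^2\le v^2+2\zeta$, so $v\|g\|_Q\le v^2+\zeta$. Applying (1) with $\varphi=g$ yields
$$v^2-\zeta-\gamma\le\mathbb E[h(X)g(Y)]\le\beta+\rho^kv^2+\zeta.$$
Hence $1-e^{-\kappa/36}\le14\gamma/\Delta^2\le1/2$. This gives $\kappa\le1008\gamma/\Delta^2$, a contradiction.

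*Case 3.* Put $s=\|g\|_1$. We have $\beta\le e^{-2k}s$ and $e^{-k}\le e^{-2\gamma}/40$. Since $\mathbb E|h|\ge e^{-\gamma}s$ and $|\mathbb Eh|\le\beta$, both $\mathbb Eg_+$ and $\mathbb Eg_-$ are at least $e^{-\gamma}s/4$.

So $g$ takes values $c_+>0$ and $-c_-<0$. As $P(g>0)\le1/2$, we get $c_-\le2s$ and $c_+\ge e^{-\gamma}s/2$. Consequently $v^2\le\max(c_+,c_-)s\le4e^\gamma c_+s$.

The first inequality in (3), together with (5), gives
$$\mathbb E_Qg_+\ge e^{-2\gamma}s/4-5e^{-k}s\ge e^{-2\gamma}s/8.$$
Thus $\|g_+\|_Q^2=c_+\mathbb E_Qg_+\ge e^{-3\gamma}v^2/32$. Comparison with (4) gives $e^{\kappa/18}\le128e^{5\gamma}$. Hence $\kappa<90(\gamma+1)$, a contradiction.

*Case 4.* Take $m=\lceil40R/k\rceil$ and $\lambda=R/m^2$. The identity $\mathbb E\Lambda^j=\big((1+1/m)^j/(1+j/m)\big)^R$ gives $\mathbb E\Lambda^2\le e^\lambda$ and $\mathbb E\Lambda^3\le e^{3\lambda}$. By Cauchy–Schwarz and (2),
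$$(\mathbb E_Qg_+)^2\le\mathbb E[1/w]\;\mathbb E[w(X)g_+(Y)^2]\le2e^\gamma\rho^k.$$
Further applications of Cauchy–Schwarz give
$$\mathbb E_Qh_+\le\|w\|_2(\mathbb E\Lambda^3)^{1/4}(\mathbb E_Qg_+^4)^{1/4}\le e^{3\lambda/4}(2e^\gamma\rho^k)^{1/8},$$
$$\mathbb E_Qh_-\ge\frac{(\mathbb E_Qg_-)^2}{\mathbb E[\Lambda/w]}\ge\frac{\Delta^4}4e^{-\gamma-\lambda/2}.$$
Insert these into (3), and use $40R/k\le m\le42R/k-1$:
$$\frac{\Delta^4}{20}e^{-9\gamma/8}\le e^{5\lambda/4}\rho^{k/8}\le\exp\left(\frac{k^2}{1280R}-\frac{k^2}{672R}\right)\le e^{-k^2/(1500R)}.$$
This gives $k^2<6000RL$, a contradiction. ∎

**Theorem 2. (Error and Sample Complexity Bounds)** *Assume A1–A4 and A5($q$), and let $0<\Delta\le1$. Let $k$ satisfy a condition of Theorem 1. In Case 3 require each $f_a$ to take at most two values, and in Case 4 replace $6000$ by $18000$. Suppose that*
$$\tau=2^{-R-2}e^{-4k}\eta^2\Delta^6,\qquad N\ge\frac{32M^{4R}}{\tau^2}\log\frac{4K(DM+1)^{2R}}\delta.$$
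*Then the following hold together with probability at least $1-\delta$.*

- *The algorithm uses $O\big(KRN(4k/\tau^2)^RD^k\big)$ operations.*
- *Its regret is at most $K\sqrt{2e^\gamma\Delta}$.*
- *$\hat{\mathcal R}(a)=\mathcal R(a)$ for every action whose relevant types all have gap at least $2\Delta$.*

*Proof.* Fix $a$, and write $f=f_a$ and $\bar\pi=N^{-1}\sum_n\pi_n(a\mid\cdot)$. The map $w\mapsto\|w\|_q$ is convex, and $w\mapsto1/\|1/w\|_q$ is concave on positive functions. Hence $\bar\pi$ has $q$-bias at most $\gamma$. By Jensen's inequality, so does $w=\mathbb E[\bar\pi\mid x_{\mathcal R(a)}]$. Both functions take values in $[\eta,1]$.

*Concentration.* A cell $C$ is a set of contexts obtained by fixing at most $2R$ types. Put $\xi=\tau/(8M^{2R})$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$ the statistics
$$\frac1N\sum_{n:\,a(n)=a}1_C(x(n)),\qquad\frac1N\sum_{n:\,a(n)=a}y(n)1_C(x(n))$$
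are within $\xi$ of $\mathbb E[\bar\pi1_C]$ and $\mathbb E[\bar\pi f1_C]$, for all cells and actions. Fix such a dataset. Expectations below are over a fresh context.

For a node $S$, let $r=\bar\pi(f-\hat y_a^S)$. Summing over cells gives, for $|U|\le k$,
$$\Big|H_a(U\mid S)-\big\|\mathbb E[r\mid x_{S\cup U}]\big\|_1\Big|\le\tau/4.\tag{6}$$
In particular, $\|\mathbb E[r\mid x_S]\|_1\le\tau/4$.

*Size of the tree.* For significant $U$, (6) shows that $\mathbb E[r\mid x_{S\cup U}]-\mathbb E[r\mid x_S]$ has $L^2$ norm at least $\tau/2$. For disjoint sets $U$, these functions consist of disjoint collections of Efron–Stein components of $r$. Since $\|r\|_2\le1$, the family in Step 1 has at most $4/\tau^2$ members. Each node thus has at most $4k/\tau^2$ children, which proves the time bound.

*Progress.* Let $S\subseteq\mathcal R(a)$ be a node with $\mathbb E\operatorname{Var}(f\mid x_S)\ge2\Delta^2$. Then $\operatorname{Var}(f\mid x_S)\ge\Delta^2$ with probability at least $\Delta^2$.

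If $q=\infty$, every restriction $w(x_S,\cdot)$ has bias at most $\gamma$. If $q=2$, apply Markov's inequality to $\mathbb E[w^2\mid x_S]$ and $\mathbb E[w^{-2}\mid x_S]$. Outside an event of probability $\Delta^2/2$, the restriction has bias at most $\gamma+\log(4/\Delta^2)$. This at most triples $L$.

So, with probability at least $\Delta^2/2$ over $x_S$, Theorem 1 applies to $w(x_S,\cdot)$ and $g=f(x_S,\cdot)-\hat y_a^S(x_S)$, padded with dummy coordinates. For such $x_S$, since $|wg|\le1$,
$$e^{-4k}\Delta^4\eta^2\le\|(wg)^{\le k}\|_2^2\le\sum_U\|\mathbb E[wg\mid x_U]\|_1.$$
The sum runs over the at most $2^R$ nonempty sets $U\subseteq\mathcal R(a)\setminus S$ with $|U|\le k$.

Averaging over $x_S$, one of these sets satisfies $\|\mathbb E[r\mid x_{S\cup U}]\|_1\ge2\tau$. It is significant by (6), so it meets the union of the maximal family. Thus $S$ has a child contained in $\mathcal R(a)$. Repeating the argument, we find a node $S^*\subseteq\mathcal R(a)$ such that $f^*=\mathbb E[f\mid x_{S^*}]$ satisfies $\|f-f^*\|_2^2<2\Delta^2$.

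*Selection.* Consider any $[0,1]$-valued function $\varphi$ of at most $R$ types. Up to a constant independent of $\varphi$, its empirical loss is within $3\xi M^R\le\tau/2$ of $\mathbb E[\bar\pi(\varphi-f)^2]$. Sample means minimize the empirical loss at each node. So the estimator $\hat y$ of every node eligible in Step 2 satisfies
$$\mathbb E[\bar\pi(\hat y-f)^2]\le\mathbb E[\bar\pi(f^*-f)^2]+2\tau\le\sqrt2\,\Delta\|\bar\pi\|_2+2\tau.\tag{7}$$
By Cauchy–Schwarz,
$$\|\hat y-f\|_1^2\le\mathbb E[1/\bar\pi]\,\mathbb E[\bar\pi(\hat y-f)^2]\le\sqrt2e^\gamma\Delta+2\tau/\eta\le2e^\gamma\Delta.$$
The regret is at most the sum of these $L^1$ errors over the actions.

Finally, suppose that all relevant types have gap at least $2\Delta$. A function that ignores one of them is at squared $L^2$ distance at least $4\Delta^2$ from $f$. Hence $S^*=\mathcal R(a)$ and $f^*=f$, and this node is eligible in Step 2. Since $2\tau<4\eta\Delta^2$, the first inequality in (7) shows that every eligible node contains $\mathcal R(a)$. The smallest one is therefore $\mathcal R(a)$. ∎

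The proof uses only cell statistics of accuracy $\xi$, which does not depend on $D$. These can be obtained by statistical queries, clipped so that counts are nonnegative and sample means lie in $[0,1]$. The resulting SQ algorithm has cost $O(D^k)$ when the other parameters are fixed.

### C. Theoretical Analysis of Hidden Relevance

In this subsection contexts are uniform on a Boolean cube. We use the hypercontractive inequality: $\|p\|_j\le(j-1)^{k/2}\|p\|_2$ for $j\ge2$ and every polynomial $p$ of degree at most $k$ [16, Ch. 9].

**Proposition 1.** *Let $k\ge1$, $0<\sigma\le1$ and $u\ge0$, with $\|(u-1)^{\le4k}\|_2\le\sigma49^{-k}$. Then there is a function $u'$ with $|u'-u|\le\sigma u$ and $(u')^{\le k}=1$.*

*Proof.* Let $p$ have degree at most $k$ and $\|p\|_2=1$. Hypercontractivity gives $\|p^2\|_2\le3^k$ and $\|p^4\|_2\le49^k$. Hence $\mathbb E[up^2]\ge1/2$ and $\mathbb E[up^4]\le2\cdot9^k$. By Hölder's inequality,
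$$\mathbb E[u|p|]\ge\frac{\mathbb E[up^2]^{3/2}}{\mathbb E[up^4]^{1/2}}\ge\frac{3^{-k}}4\ge49^{-k}.$$
The compact convex set $\{(ur)^{\le k}:|r|\le\sigma\}$ has support function $p\mapsto\sigma\mathbb E[u|p|]$. It therefore contains every polynomial of degree at most $k$ and norm at most $\sigma49^{-k}$. Choose $r$ with $(ur)^{\le k}=(1-u)^{\le k}$, and set $u'=u(1+r)$. ∎

**Theorem 3. (Exact Hiding)** *Let $1\le k\le10^{-7}R$. There are a monotone $f:\{\pm1\}^R\to\{0,1\}$ with $|\mathbb Ef-1/2|\le1/10$, a positive function $\pi$ with $\max\pi=1/2$, and a constant $c$ such that*
$$(\pi f)^{\le k}=(\pi(1-f))^{\le k}=c.$$
*Both $\pi$ and $1-\pi$ have $\infty$-bias at most $2400k^{3/2}/\sqrt R+3e^{-2k}$ and $2$-bias at most $2+40000k^2/R$.*

*Proof.* Put
$$b=400k/R,\qquad t=6\sqrt{kR},\qquad\ell=bt=2400k^{3/2}/\sqrt R\le k,\qquad s(x)=\sum_ix_i.$$

*A random decision list.* Draw an infinite sequence of independent rules. Each rule has a uniform sign and an independent random set that contains each coordinate independently with probability $1-e^{-b}$. A rule *fires* on $x$ if all coordinates in its set equal its sign. Let $f(x)=1$ if the first rule to fire is positive, and $f(x)=0$ otherwise.

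Increasing $x$ can only activate positive rules and deactivate negative ones, so $f$ is monotone. A rule of sign $\pm$ fires with probability $p_x^\pm=e^{-b(R\mp s(x))/2}$. Therefore
$$F(x):=\Pr_f[f(x)=1]=\frac1{1+e^{-bs(x)}}.$$

Let $x,x'$ be at Hamming distance $j$. A rule of sign $\pm$ fires on both with probability $\sqrt{p_x^\pm p_{x'}^\pm}\,e^{-bj/2}$. Consider the first rule that fires on at least one of them. By Cauchy–Schwarz, it fires on both with probability at most
$$\frac{\sqrt{p_x^+p_{x'}^+}+\sqrt{p_x^-p_{x'}^-}}{\max(p_x^++p_x^-,\;p_{x'}^++p_{x'}^-)}\,e^{-bj/2}\le e^{-bj/2}.$$
Otherwise one value is determined, and the other retains its unconditional law. This event contributes nothing to the covariance, so
$$|\operatorname{Cov}(f(x),f(x'))|\le e^{-bj/2}.$$

Let $Z=\psi\,(f-F)$ for a fixed function $\psi$. Obtain $x'$ from a uniform $x$ by flipping each bit independently with probability $1/4$. Then $\mathbb E[Z(x)Z(x')]=\sum_U2^{-|U|}\|Z_U\|_2^2$. For every integer $i\ge0$ it follows that
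$$\mathbb E_f\|Z^{\le i}\|_2^2\le2^i\|\psi\|_\infty^2\left(1-\frac{1-e^{-b/2}}4\right)^R\le2^i\|\psi\|_\infty^2e^{-25k}.\tag{8}$$

*The weights.* Define $\tilde F$ like $F$, with $s(x)$ clipped to $[-t,t]$. Put
$$u_1=f/\tilde F,\qquad u_0=(1-f)/(1-\tilde F),\qquad u=u_0+u_1.$$
Then $1+e^{-\ell}\le u\le1+e^\ell$, so $u$ has $\infty$-bias at most $\ell$. Write
$$u_1-1=(f-F)/\tilde F+(F/\tilde F-1).$$
The second term is bounded by $e^k$ and vanishes unless $|s(x)|>t$, an event of probability at most $2e^{-18k}$. Its $L^2$ norm is thus at most $e^{-6k}/2$.

By (8), the part of the first term of degree at most $4k$ has expected squared norm at most $4e^{-20k}$. Markov's inequality now gives $\|(u_1-1)^{\le4k}\|_2\le e^{-6k}$ with probability at least $0.99$. The same holds for $u_0$. Also $\mathbb EF=1/2$, so (8) with $i=0$ gives $|\mathbb Ef-1/2|\le1/10$ with probability at least $0.99$.

For the second moment,
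$$\mathbb E_fu(x)^2=\frac F{\tilde F^2}+\frac{1-F}{(1-\tilde F)^2}\le5+e^{b|s(x)|}.$$
Indeed, $1/2\le\tilde F\le F$ when $s(x)\ge0$, and the other case is symmetric. Since $\mathbb Ee^{b|s(x)|}\le2e^{b^2R/2}$, we have $\|u\|_2^2\le14e^{b^2R/2}$ with probability at least $1/2$.

Fix $f$ with all four properties. Apply Proposition 1 to $u_0$ and $u_1$ with $\sigma=e^{-2k}$. Set $\pi=c(u_0'+u_1')$, choosing $c$ so that $\max\pi=1/2$. The correction preserves supports, so $\pi f=cu_1'$ and $\pi(1-f)=cu_0'$. This proves the identities.

The correction increases either bias by at most $\log\frac{1+\sigma}{1-\sigma}\le3\sigma$. Since $u\ge1$, the $2$-bias of $u$ is at most $\frac12\log14+b^2R/4$. Both bounds for $\pi$ follow. If $\pi$ has $\infty$-bias $\gamma_0$, the largest and smallest values of $1-\pi$ have ratio $2-e^{-\gamma_0}\le\min(e^{\gamma_0},2)$. This gives both bounds for $1-\pi$. ∎

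For an injection $J:[R]\to[D]$, form an instance on $\{\pm1\}^D$ as follows. Action 1 is logged with probability $\pi(x_J)$ and has reward $f(x_J)$. The other actions share the remaining probability equally and have reward $1/2$. By Theorem 3, the pair $(a,y)$ is independent of any $k$ context types. In particular, the LEAR-ICT metric tends to zero for every type.

**Theorem 4. (Query Lower Bound)** *Let $K\ge2$ and $D\ge20R$. Suppose that an SQ algorithm achieves regret at most $1/10$ with probability at least $2/3$ on every such instance. Then its cost is at least $(D/R)^{k+1}/12$. The same bound holds for naming a single type in $\mathcal R(1)$.*

*Proof.* Choose $J$ uniformly. A fixed set of $j$ types lies in its image with probability at most $(R/D)^j$. By Parseval and Cauchy–Schwarz, if $\psi^{\le i}=0$ then, for every function $\varphi$ on $\{\pm1\}^D$,
$$\mathbb E_J\big(\mathbb E_x[\varphi(x)\psi(x_J)]\big)^2\le\|\varphi\|_2^2\|\psi\|_2^2(R/D)^{i+1}.\tag{9}$$

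Let $P_0$ be the law in which $x$ and $(a,y)$ have their correct marginals but are independent. It does not depend on $J$. The expectation of a query differs from its value under $P_0$ by
$$\sum_{j=0,1}\mathbb E\big[\varphi_j(x)\,c(u_j'(x_J)-1)\big],$$
where the functions $\varphi_j$ depend only on the query, $|\varphi_j|\le2$, and $|c(u_j'-1)|\le1/2$. By (9), this difference has mean square at most $4(R/D)^{k+1}$.

Fix the algorithm's random seed and run it with answers from $P_0$. Except with probability $4T\xi^{-2}(R/D)^{k+1}$ over $J$, all these answers are valid. The output $\hat a$ of this run does not depend on $J$.

Let $\varphi=1$ where $\hat a=1$, and $\varphi=-1$ elsewhere. Regret at most $1/10$ implies $\mathbb E[\varphi(x)(2f(x_J)-1)]\ge3/5$. Hence $\varphi$ has correlation at least $2/5$ with $2(f(x_J)-\mathbb Ef)$. By (9) with $i=0$, this has probability at most $25R/(4D)<1/3$. Likewise, a fixed type is relevant with probability at most $R/D$. In either problem, success requires $4T\xi^{-2}(R/D)^{k+1}\ge1/3$. ∎

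### D. Comparison of the Two Logging Conditions

Fix $K,M\ge2$ and $0<\epsilon\le1/10$. Let $\alpha_q(R,\gamma)$ be the infimum of all $\alpha$ with the following property. For every $\eta>0$, some SQ algorithm of cost $O(D^\alpha)$, as $D\to\infty$, achieves regret at most $\epsilon$ with probability at least $2/3$ under A1–A4 and A5($q$).

**Corollary 1. (Sharp Exponents)** *For all sufficiently large $R$,*
$$\alpha_\infty(R,\gamma)=\Theta\big(\min\{R,(R\gamma^2)^{1/3}\}\big)\qquad\text{for }\gamma\ge R^{-1/2}\log^2R,$$
$$\alpha_2(R,\gamma)=\Theta\big(\min\{R,(R\gamma)^{1/2}\}\big)\qquad\text{for }\gamma\ge3.$$
*The implied constants depend only on $K$ and $\epsilon$.*

*Proof.* For the upper bounds, apply Theorem 2 with $\Delta=\epsilon^2e^{-\gamma}/(2K^2)$, taking $k=R$ whenever the required order exceeds $R$.

If $q=\infty$ and $\gamma\le\Delta^2/28$, then $\Delta$ is bounded below and $\log(1/\gamma)\le(R\gamma^2)^{1/3}$, so Case 2 gives the bound. In the remaining situations $\gamma$ is bounded below in terms of $K$ and $\epsilon$. Then $L=O(\gamma)$, and Case 1 or Case 4 applies.

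For the lower bounds, apply Theorems 3 and 4 with
$$k=\left\lfloor\min\{10^{-7}R,\,(\gamma\sqrt R/4800)^{2/3}\}\right\rfloor\quad\text{and}\quad k=\left\lfloor\min\{10^{-7}R,\,\sqrt{(\gamma-2)R}/200\}\right\rfloor,$$
respectively. In the first case $k\ge\log R$ for large $R$, so $3e^{-2k}\le\gamma/2$. ∎

The bounds have three consequences.

- Very small biases are costly. With two actions, propensities within $R^{-1/4}$ of $1/2$ can force an exponent of order $R^{1/6}$. An exponent proportional to that of LEAR-CCT is needed only when $\gamma=\Omega(R)$.
- For a constant $\gamma\ge3$, the two conditions give exponents $\Theta(R^{1/3})$ and $\Theta(R^{1/2})$. Extreme propensities on rare contexts thus change the computational exponent, although the sample size is $O(\log D)$ in both cases.
- For two-valued mean rewards under A5($\infty$) with $\gamma\ge1$, Case 3 and Theorem 4 show that exact discovery also has exponent $\Theta(\min\{R,(R\gamma^2)^{1/3}\})$. Here a small relevance gap affects only factors independent of $D$.

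## VI. Conclusions

For monotone rewards and independent context types, the bias of an unknown logging policy determines the order at which relevance becomes visible. The order follows a cube-root law under a uniform bound and a square-root law under a mean-square bound. One screening algorithm attains both, and no SQ algorithm improves either exponent by more than a constant factor.

The results are asymptotic, and the constants have not been optimized. For general real-valued rewards, our exponent depends on the accuracy or the relevance gap. Whether this dependence can be removed, as it can for two-valued rewards with $\gamma\ge1$, remains open.
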